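\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathsf{1}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\DCE}{\mathsf{DCE}}

\title{High dimensional online calibration from a binary counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng proved that a forecaster facing $d$ possible outcomes and an adaptive adversary can be $\eps$-calibrated after $d^{\widetilde O(1/\eps^2)}$ days. We give a short, self-contained proof of this theorem, with the slightly better bound $d^{O(1/\eps^2)}$.

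The forecaster cuts the past into intervals according to the binary expansion of the current time, and predicts the outcome frequency of a random one. The only tool in the analysis is the textbook bound on the expected maximum of finitely many martingales. The proof uses no entropy, no regret minimization and no Hilbert transform.
\end{abstract}

\section{Introduction}

Every day $t=1,\ldots,T$, a forecaster announces a distribution $p_t$ over $d$ outcomes and then sees the outcome $X_t$, which we write as a standard basis vector. Calibration asks that the days sharing a prediction $p$ have outcome frequency close to $p$. The total violation is
\begin{align}
\Cal := \sum_{p}\Big\|\sum_{t:\,p_t=p}(X_t-p)\Big\|_1, \label{eq:cal}
\end{align}
and the forecaster is \emph{$\eps$-calibrated} if $\E[\Cal]\le\eps T$.

Foster and Vohra \cite{FV98} showed that randomization makes this possible against any adversary. The classical forecasters work on a net of the simplex and take $(1/\eps)^{\Theta(d)}$ days. Peng \cite{Pen25} was the first to obtain a bound that is polynomial in $d$ for each fixed $\eps$. The aim of this paper is to prove that result with as little machinery as possible.

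\subsection{Our results}

We give a new proof of the following statement.

\begin{restatable}{theorem}{mainThm}
\label{thm:main}
Let $d\ge2$ and $\eps\in(0,1)$. There are a randomized forecaster and a number $T_0=d^{O(1/\eps^2)}$ such that, against every adaptive adversary, the forecaster is $\eps$-calibrated at every horizon of at least $T_0$ days.
\end{restatable}

This contains the main theorem of \cite[Theorem 1.1]{Pen25}, whose exponent has an extra factor $\log(1/\eps)$. As in that theorem, the error is measured on the predictions actually drawn. The forecaster uses $O(d)$ arithmetic operations per day, amortized. The whole proof consists of Lemma~\ref{lem:max} and Section~\ref{sec:dyadic}. We do not revisit the lower bound of \cite{Pen25}.

The exponent has since been improved to $O(1/\eps)$ by Fishelson and Mohri \cite{FM26}, with a different forecaster. As a supplement, Section~\ref{sec:harmonic} gives a short derivation of their bound too. Theorem~\ref{thm:main} does not depend on it.

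\subsection{Related work}

\paragraph{Earlier proofs}
The forecaster of \cite{Pen25} mixes running averages along a tree of degree $\mathrm{poly}(1/\eps)$, following the swap regret algorithms of \cite{PR24,DDFG24}. Its analysis smooths these averages, moves them one step ahead by a stability lemma, passes to KL divergence, proves a regret bound for the logarithmic loss, and telescopes entropies. Fishelson, Golowich, Mohri and Schneider \cite{FGMS25} treat nearly the same forecaster in general norms. They reduce calibration to swap regret for a Bregman loss, apply the TreeSwap guarantee, and compare Follow-the-Leader with Be-the-Leader.

The proof in \cite{FM26} avoids regret. It reduces calibration to a matrix discrepancy problem, compares two normalizations of the harmonic weights, and proves that the discrete Hilbert transform has norm $O(q)$ on $\ell_q$ for $q=2,4,8,\ldots$. Tang \cite{Tan26} sharpens this approach for the cube and the Euclidean ball. Tang also reports a result of Zou that the optimal horizon for the simplex in high dimension is $d^{(2+o(1))/\eps}$. We know Zou's work only from that account, and make no comparison with its proof.

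From \cite{Pen25} we keep the idea of predicting an empirical frequency at a random time scale, and the use of long blocks to control sampling noise. As in \cite{FM26}, we write the bias of a stored forecast as a weighted future minus a weighted past, and test it against sign vectors. In their language, our weights form a Haar matrix up to normalization. This choice is what shortens the proof: the tests become martingales, so the regret analysis of the first two proofs and the Hilbert transform estimate of the third are replaced by one use of a standard inequality.

\paragraph{Selective prediction}
Predicting the second half of a random dyadic interval from its first half is an idea from selective prediction, studied by Drucker \cite{Dru13} and by Qiao and Valiant \cite{QV19}. There the forecaster makes a single prediction, at a time of its choice, about a sequence fixed in advance. Our inequality~\eqref{eq:haar} is an $\ell_1$ analogue of their error bound. Our forecaster can be viewed as running all of these predictions at once.

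\subsection{Technique overview}

Group the days into $2^L$ blocks, numbered from $0$. In block $13=1101_2$, the past splits into intervals of $8$, $4$ and $1$ blocks, and we predict the outcome frequency of one of the three at random. In general, the frequency of the left half of a dyadic interval is a candidate exactly during the right half. A typical block number has about $L/2$ ones, so each candidate has probability about $2/L$. Its bias is therefore about $2/L$ times the difference between the outcome counts of the two halves.

We add up these differences day by day. A day lies in one dyadic interval at each of $L$ scales, and it counts there with sign $+$ or $-$ according to one binary digit. For a random day the digits are fair coins, so its contribution is the endpoint of one of $d$ random walks of length $L$. The outcome of the day only selects the walk, and even the highest of the $d$ walks has mean at most $\sqrt{2L\log d}$. The error per day is thus $O(\sqrt{\log(d)/L})$, and $L\approx\log(d)/\eps^2$ suffices.

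\section{Preliminary}

\paragraph{Notation}
Let $[n]=\{1,\ldots,n\}$. The probability simplex in $\mathbb R^d$ is $\Delta_d$, with vertices $e_1,\ldots,e_d$. Any two of its points are at $\ell_1$ distance at most $2$. Logarithms are natural. For a string $b$, we write $b_{<\ell}=b_1\cdots b_{\ell-1}$.

\paragraph{Calibrated forecasting}
Our forecasters store predictions $q_u\in\Delta_d$, indexed by a fixed finite set $U$. On day $t$ they draw an index $u_t$ from a distribution $\mu_t$ on $U$, using fresh randomness, and predict $p_t=q_{u_t}$. The outcomes $X_1,\ldots,X_{t-1}$ determine $\mu_t$ and every $q_u$ with $\mu_t(u)>0$.

\begin{definition}[Expected and distributional error]
The expected calibration error is $\ECE:=\E[\Cal]$, with $\Cal$ as in Eq.~\eqref{eq:cal}. The distributional calibration error, with days grouped by index, is
\[
\DCE:=\sum_{u\in U}\Big\|\sum_{t=1}^T\mu_t(u)\,(X_t-q_u)\Big\|_1 .
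\]
\end{definition}

\paragraph{Adversary model}
The adversary is adaptive. It may choose $X_t\in\{e_1,\ldots,e_d\}$ using its own randomness and everything that happened before day $t$, but it does not see the draw $u_t$ in advance.

\paragraph{A maximal inequality}
The following fact is standard (see, e.g., the finite class lemma in \cite{RST15}). We include its proof.

\begin{lemma}
\label{lem:max}
Let $N\ge2$, and let each of $M_1,\ldots,M_N$ be a sum of $m$ martingale differences with values in $[-c,c]$. Then $\E[\max_jM_j]\le c\sqrt{2m\log N}$.
\end{lemma}
\begin{proof}
By convexity, a mean zero variable $Z\in[-c,c]$ has $\E e^{\lambda Z}\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$. Applying this conditionally $m$ times gives $\E e^{\lambda M_j}\le e^{m\lambda^2c^2/2}$. By Jensen's inequality, $e^{\lambda\E\max_jM_j}\le\sum_j\E e^{\lambda M_j}\le Ne^{m\lambda^2c^2/2}$. Take logarithms and set $\lambda=c^{-1}\sqrt{2\log(N)/m}$.
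\end{proof}

\section{Calibrated forecasting from a binary counter}
\label{sec:dyadic}

\mainThm*

\paragraph{Algorithm description}
Fix positive integers $L$ and $B$, and let $T=2^LB$. Cut the days into $2^L$ consecutive blocks of $B$ days, and label the blocks in increasing order by the strings in $\{0,1\}^L$. Let $b(t)$ be the label of the block containing day $t$, and let $k_t$ be the number of ones in it. For a binary string $u$, let $\Gamma_u$ be the interval of days whose label begins with $u$, and let $S_u=\sum_{t\in\Gamma_u}X_t$. Thus $\Gamma_{u0}$ and $\Gamma_{u1}$ are the first and second halves of $\Gamma_u$.

The set $U$ consists of the binary strings of lengths $0,\ldots,L-1$ and a default index $\star$, so $|U|=2^L$. The stored predictions are
\[
q_u=S_{u0}/|\Gamma_{u0}|,\qquad q_\star=e_1 .
\]
Day $t$ lies in $\Gamma_{u1}$ for exactly $k_t$ strings $u$. For each of them $\Gamma_{u0}$ is already over, so $q_u$ is known.

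\begin{algorithm}[H]
\caption{Binary counter forecaster}
\label{algo:main}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
\State Draw $u_t$ uniformly from the $k_t$ strings $u$ with $t\in\Gamma_{u1}$ \Comment{$u_t=\star$ if $k_t=0$}
\State Predict $q_{u_t}$ and observe $X_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Distributional calibration guarantee}
We first bound $\DCE$ for each outcome sequence separately, so adaptivity plays no role here.

\begin{lemma}
\label{lem:dce}
For every outcome sequence, Algorithm~\ref{algo:main} has $\DCE\le6T\sqrt{\log(d)/L}$.
\end{lemma}
\begin{proof}
Fix $X_1,\ldots,X_T$. The only randomness in this proof is a uniformly random day, whose label $b$ consists of $L$ independent fair bits.

\medskip\noindent{\bf Step 1.}
We replace the probabilities $1/k_t$ by the constant $2/L$. Let $w_t(u)=\frac2L\one[t\in\Gamma_{u1}]$ and $w_t(\star)=0$. Then $\sum_{u\in U}|\mu_t(u)-w_t(u)|=|1-2k_t/L|$, also when $k_t=0$. For a random day, $1-2k_t/L$ has mean $0$ and variance $1/L$, so $\sum_t|1-2k_t/L|\le T/\sqrt L$. Since $|\Gamma_{u1}|=|\Gamma_{u0}|$, we have $\sum_tw_t(u)(X_t-q_u)=\frac2L(S_{u1}-S_{u0})$ for $u\neq\star$. The triangle inequality and $\|X_t-q_u\|_1\le2$ now give
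\begin{align}
\DCE\le\frac{2T}{\sqrt L}+\frac2L\sum_{u\ne\star}\|S_{u1}-S_{u0}\|_1. \label{eq:step1}
\end{align}

\noindent{\bf Step 2.}
Let $\sigma_u\in\{\pm1\}^d$ be a sign vector of $S_{u1}-S_{u0}$. For $i\in[d]$ and $b\in\{0,1\}^L$, define
\[
M_i(b)=\sum_{\ell=1}^L(2b_\ell-1)\,\sigma_{b_{<\ell}}(i).
\]
The vectors $\sigma_u$ are fixed, so for random $b$ the $\ell$-th term is a fair sign given $b_{<\ell}$. Hence each $M_i$ is a sum of $L$ martingale differences in $[-1,1]$, and
\begin{align}
\sum_{u\ne\star}\|S_{u1}-S_{u0}\|_1
&=\sum_{u\ne\star}\langle\sigma_u,S_{u1}-S_{u0}\rangle
=\sum_{t=1}^T\sum_{i=1}^dX_t(i)\,M_i(b(t))\notag\\
&\le T\cdot\E_b\Big[\max_{i\in[d]}M_i(b)\Big]\le T\sqrt{2L\log d}. \label{eq:haar}
\end{align}
The second equality collects the terms containing $X_t$: for each $\ell\in[L]$ there is one, with $u=b(t)_{<\ell}$ and sign $2b(t)_\ell-1$. The first inequality uses $X_t\in\Delta_d$, and the second is Lemma~\ref{lem:max}.

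Substitute Eq.~\eqref{eq:haar} into Eq.~\eqref{eq:step1}, and note that $2+2\sqrt{2\log d}\le6\sqrt{\log d}$ for $d\ge2$.
\end{proof}

\paragraph{Expected calibration error}
The same maximal inequality controls the effect of sampling.

\begin{lemma}
\label{lem:sample}
Against any adaptive adversary, a forecaster with index set $U$ has $\ECE\le\E[\DCE]+5\sqrt{d\,|U|\,T}$.
\end{lemma}
\begin{proof}
For a family $\sigma=(\sigma_u)_{u\in U}$ of vectors in $\{\pm1\}^d$, let
\[
Z_t^\sigma=\sum_{u\in U}\big(\one[u_t=u]-\mu_t(u)\big)\,\langle\sigma_u,X_t-q_u\rangle .
\]
Grouping the days by index refines the grouping by prediction. Two uses of the triangle inequality therefore give
\[
\Cal\le\sum_{u\in U}\Big\|\sum_{t=1}^T\one[u_t=u]\,(X_t-q_u)\Big\|_1\le\DCE+\max_\sigma\sum_{t=1}^TZ_t^\sigma .
\]
Fix $\sigma$. Only indices with $\mu_t(u)>0$ contribute to $Z_t^\sigma$, so it is determined by the first $t$ days. It lies in $[-4,4]$. Given $X_t$ and the first $t-1$ days, $u_t$ has law $\mu_t$, so $Z_t^\sigma$ has conditional mean zero. There are $2^{d|U|}$ families $\sigma$, and Lemma~\ref{lem:max} bounds the expected maximum by $4\sqrt{2Td|U|\log2}\le5\sqrt{d|U|T}$.
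\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\lceil\log(d)/\eps^2\rceil$ and $B=\lceil d/\eps^2\rceil$. Since $|U|=T/B$, Lemmas~\ref{lem:dce} and~\ref{lem:sample} give
\[
\ECE\le6T\sqrt{\log(d)/L}+5T\sqrt{d/B}\le11\eps T .
\]
To cover longer horizons, restart the algorithm every $T$ days. The bound above holds for each complete run conditionally on the earlier ones, an unfinished run costs at most $2T$, and $\Cal$ is subadditive over runs. So at any horizon $T'\ge T/\eps$ the expected error is at most $13\eps T'$. Finally, $T/\eps\le4\eps^{-3}d^{1+1/\eps^2}=d^{O(1/\eps^2)}$. Replacing $\eps$ by $\eps/13$ proves the theorem.
\end{proof}

\paragraph{Implementation}
Keep the $k_t$ sums $S_{u0}$ in use on a stack. When a block ends, push its sum and merge intervals of equal length, like the carries of a binary counter. There are fewer merges than blocks, so a day costs one random index and $O(d)$ amortized arithmetic operations. All predictions lie in the finite set $\Delta_d\cap\frac1T\mathbb Z^d$.

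\section{Supplement: the exponent $O(1/\eps)$}
\label{sec:harmonic}

This section gives a short proof of the stronger known bound.

\begin{theorem}[\cite{FM26}]
\label{thm:harmonic}
Theorem~\ref{thm:main} holds with $T_0=d^{O(1/\eps)}$.
\end{theorem}

The forecaster and its reduction to the Hilbert transform are those of \cite{FM26}, with a default prediction as in \cite{Tan26}. We only replace the $\ell_q$ estimates by a direct proof of the next lemma, a discrete form of Zygmund's $L\log L$ inequality. The partial fraction identity in the proof is classical. The use of rational functions for such estimates goes back to Boole and to Loomis \cite{Loo46}, and \cite[Lemma 3.4]{Tan26} is a closely related tail bound.

\begin{lemma}
\label{lem:hilbert}
Let $y_1,\ldots,y_n\in\Delta_d$ and $z_s=\sum_{r\ne s}\frac{y_r}{r-s}$. Then $\sum_{s=1}^n\|z_s\|_1\le8n(1+\log(2d))$.
\end{lemma}
\begin{proof}
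Let $\theta_{s,i}=\frac12$ if $z_s(i)\ge0$ and $\theta_{s,i}=\frac14$ otherwise, and put $P_{r,i}=\prod_{s\ne r}\big(1+\frac{\theta_{s,i}}{r-s}\big)>0$. For each $i$, partial fractions give
\[
\prod_{s=1}^n\Big(1+\frac{\theta_{s,i}}{x-s}\Big)=1+\sum_{r=1}^n\frac{\theta_{r,i}P_{r,i}}{x-r}.
\]
Comparing the coefficients of $1/x$ as $x\to\infty$ shows that $\sum_r\theta_{r,i}P_{r,i}=\sum_s\theta_{s,i}$. Hence $\sum_rP_{r,i}\le2n$.

We have $\theta_{s,i}z_s(i)=\frac38z_s(i)+\frac18|z_s(i)|$, and $\sum_{s,i}z_s(i)=\sum_s\sum_{r\ne s}\frac1{r-s}=0$. Therefore
\[
\frac18\sum_s\|z_s\|_1=\sum_{r,i}y_r(i)\sum_{s\ne r}\frac{\theta_{s,i}}{r-s}
\le n+\sum_{r,i}y_r(i)\log P_{r,i}
\le n+n\log\Big(\frac1n\sum_{r,i}P_{r,i}\Big)\le n+n\log(2d).
\]
The first inequality uses $a\le\log(1+a)+a^2$ for $|a|\le\frac12$, together with $\sum_{j\ne0}\frac1{4j^2}<1$. The second uses Jensen's inequality with weights $y_r(i)/n$, and then $y_r(i)\le1$.
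\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Cut $T=nB$ days into $n$ blocks of $B$ days. Let $y_r$ be the mean outcome of block $r\in[n]$, and let $H_m=\sum_{j=1}^m1/j$. Take $U=[n-1]\cup\{\star\}$, with $q_1=q_\star=e_1$ and $q_s=\frac1{H_{s-1}}\sum_{r<s}\frac{y_r}{s-r}$ for $s\ge2$. On each day of block $r$, draw $s<r$ with probability $\frac1{(r-s)H_n}$, and draw $\star$ with the remaining probability $1-H_{r-1}/H_n$.

Since $\sum_{r=1}^n(H_n-H_{r-1})=n$, the index $\star$ contributes at most $2T/H_n$ to $\DCE$. Since $\sum_{r<s}\frac{y_r-q_s}{r-s}=0$, the index $s$ contributes
\[
\frac B{H_n}\Big\|\sum_{r\ne s}\frac{y_r-q_s}{r-s}\Big\|_1=\frac B{H_n}\Big\|z_s-q_s\sum_iz_s(i)\Big\|_1\le\frac{2B}{H_n}\|z_s\|_1 .
\]
By Lemmas~\ref{lem:hilbert} and~\ref{lem:sample}, and $H_n\ge\log n$,
\[
\frac{\ECE}{T}\le\frac{18+16\log(2d)}{\log n}+5\sqrt{d/B}.
\]
This is $O(\eps)$ for $n=\lceil d^{1/\eps}\rceil$ and $B=\lceil d/\eps^2\rceil$. Restart and rescale $\eps$ as in the proof of Theorem~\ref{thm:main}.
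\end{proof}

\end{document}
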